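# Identifying Gene-Environment Interactions for Prognosis when Censoring Depends on the Genes and the Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

Chai et al. (2015) gave a consistency theorem for robust marginal identification of gene-environment (G×E) interactions in the accelerated failure time (AFT) model. It requires independent censoring and sufficient follow-up. We remove both requirements. The censoring time may have G×E effects of its own, and its error may depend on the prognosis error in an arbitrary, unknown way. No copula model, exclusion restriction, rank condition linking the two times, or regularity of the errors is used, and $m$ of the $n$ records may be altered by an adversary.

For $p$ continuously distributed genes, we construct a procedure that, with high probability, makes no false selection and identifies every effect above a constant multiple of
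$$\varepsilon+\min(D,\sqrt\varepsilon),\qquad \varepsilon=\sqrt{\log(np)/n}+m/n .$$
Here $D$ bounds the effect of a gene on censoring. At $D=0$ we recover the rate of Chai et al., now under outcome-dependent censoring. For fixed $D>0$ the rate is a fourth root. A matching lower bound shows that no procedure does better at the same confidence level. We also show that no Kaplan–Meier weighted criterion is consistent in this setting.

## Introduction

Searches for G×E interactions that affect prognosis often use cohorts in which most event times are unobserved. In the lung cancer data of Chai et al. (2015), 275 of the 404 patients are censored. The conclusions therefore rest heavily on what is assumed about censoring.

Let $T$ and $C$ be the logarithms of the prognosis and censoring times. Let $X$ contain $q$ environmental (E) variables, and let $Z_1,\dots,Z_p$ be the genetic (G) variables. Chai et al. fit one AFT model per gene, using a Lasso-penalized exponential squared criterion with the Kaplan–Meier weights of Stute (1993). Their theorems state that effects of order $n^{-\kappa}$ are retained when $\log p=o(n^{1-2\kappa})$. They assume i.i.d. subjects, independent censoring, follow-up that covers the support of $T$, conditions on the gradient and Hessian of the criterion, and an irrepresentable condition.

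The censoring assumptions are restrictive. Patients may leave a study because their health is failing, and a gene may influence dropout or death from another cause. Later high-dimensional work keeps some form of independence. This includes the joint G×E analysis of Zhang, Chai and Ma (2020) and the screening methods of Song et al. (2014) and Chen, Peng and Zhou (2026). Xu, Li and Ying (2020) allow censoring to depend on the covariates.

Dependence between $T$ and $C$ themselves has mainly been studied in low dimension. Without further structure the law of $T$ is not identified (Tsiatis, 1975). Existing approaches model the copula (Czado and Van Keilegom, 2023; Tedesco, 2026), use identification near time zero (Heckman and Honoré, 1989), or derive bounds (Honoré and Lleras-Muney, 2006; Khan and Tamer, 2009; Willems, Beyhum and Van Keilegom, 2025). Others identify signs or ratios of effects (Lo and Wilke, 2017; Shih, Lo and Wilke, 2026). The closest work is Lee and Lewbel (2013), who identify AFT competing risks models with dependent errors and nonparametric regression functions under a rank condition.

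We prove finite-sample, exact identification of G×E effects in ultrahigh dimension when both times follow AFT models with arbitrarily dependent errors. We use a known derivative identity for the observed time, which appears for fixed censoring in Greene (1981) and Lewbel and Linton (2002), and for competing risks in Lee and Lewbel (2013). The resulting linear equations lose rank when the event and censoring subdensities are proportional. Our main step shows that one family of inequalities always repairs this failure, at the cost of a square root in the rate. We then show that this cost is unavoidable.

## Robust identification of interactions

### Data and model settings

Write $W=(1,X^\top)^\top$. For gene $j$, consider
$$T=Z_jW^\top b_j+\xi_j,\qquad C=Z_jW^\top d_j+\eta_j .\tag{1}$$
The first equation is the marginal model of Chai et al., with $b_j=(\beta_j,\gamma_{j,1},\dots,\gamma_{j,q})^\top$ and with the main E effects absorbed into $\xi_j$. The joint law of $(X,\xi_j,\eta_j)$ is unrestricted. Independent censoring is a special case of $d_j=0$.

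For subject $i$ we record $y_i=\min(T_i,C_i)$, $\delta_i=1\{T_i\le C_i\}$, $x_i$ and $z_{i1},\dots,z_{ip}$. We put $w_i=(1,x_i^\top)^\top$. Norms are Euclidean.

### Constrained robust identification

**Estimating functions.** Fix a subject and vary the gene value in (1). The observed time moves with slope $w^\top b_j$ while the event is seen, and with slope $w^\top d_j$ while it is censored. This gives moment equations. The status changes at most once, in a direction set by the sign of $w^\top(b_j-d_j)$. This gives moment inequalities.

Choose $M,R\ge1$, and define
$$K(s)=\tfrac18(1-s^2)^2\ \ (|s|\le1),\qquad \psi(y)=\min(e^{-y},e^{y/R}),\qquad h(y)=\int_{-\infty}^y\psi .$$
Set $\psi'(0)=-1$. Divide $[-1,1)$ into $2N$ cells $I_\ell$ of length $1/N$. For functions $g(s)$ and $\phi(y,\delta,x)$, let
$$\hat\mu_j\{g,\phi\}=\sum_\ell\Big(\int_{I_\ell}g\Big)\times\big(\text{average of }\phi(y_i,\delta_i,x_i)\text{ over }\{i:z_{ij}\in I_\ell\}\big),$$
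where an empty average is zero.

Let $\mathcal S$ consist of the intersections of $\{x:\|w\|\le M\}$ with at most six open or closed half-spaces. Sets are used as instruments in the manner of Andrews and Shi (2013). For a candidate $(b,d)$, define
$$\hat{\mathcal R}_j(g,f,S)=\hat\mu_j\{g',1_Sf(y)\}+\hat\mu_j\big\{g,\,1_Sf'(y)\,w^\top(\delta b+(1-\delta)d)\big\},$$
$$\hat{\mathcal J}_j(S)=\hat\mu_j\{K',1_S\delta\psi(y)\}+\hat\mu_j\{K,\,1_S\delta\psi'(y)\,w^\top b\}.$$

**Constrained estimation.** Let $B\ge1$ and $0\le D\le B$. Define $\mathcal C_j$ as the set of $(b,d)$ with $\|b\|\le B$ and $\|d\|\le D$ such that, for all $S\in\mathcal S$,
$$|\hat{\mathcal R}_j(g,f,S)|\le\lambda\quad\text{for }(g,f)\in\{(K,h),(K',h),(K,\psi)\},\tag{2}$$
$$\sigma\hat{\mathcal J}_j\big(S\cap\{\sigma w^\top(b-d)>0\}\big)\ge-\lambda\quad\text{for }\sigma=\pm1.\tag{3}$$
Index coordinates by $k=0$ for the main G effect and $k=1,\dots,q$ for the interactions. Effect $(j,k)$ is identified if $\mathcal C_j$ is nonempty and $\inf\{|b_k|:(b,d)\in\mathcal C_j\}>0$. Call the identified set $\tilde{\mathcal A}$.

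**Consistency properties.** Theorem 1 bounds the error of every point of $\mathcal C_j$. Theorem 2 gives exact identification, and Theorem 3 gives the matching lower bound. They are stated and proved in the Appendix.

### Computation

Each gene is handled separately. The sets in $\mathcal S$ cut out at most $(n+1)^{6(q+1)}$ subsets of the sample, and the numbers $w_i^\top(b-d)$ have $O(n^{q+1})$ sign patterns. Given a pattern, (2) and (3) are linear in $(b,d)$. For fixed $q$ the procedure thus reduces to polynomially many convex programs. The degree is high, and we make no claim of practical speed.

## Discussion

Interactions can be identified exactly even when censoring depends on the genes, the environment and the prognosis error together. Dependence on the error alone leaves the rate unchanged. Adding dependence on the gene changes the worst-case tail exponent for effects of size $n^{-\kappa}$ from $n^{1-2\kappa}$ to $n^{1-4\kappa}$.

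Our result does not contain every case considered by Chai et al., who allow discrete genes and misspecified marginal models. We require model (1) and a continuous gene that is independent of the E factors or has an estimable conditional density. Remark 2 shows that some restriction on the gene and on the form of its effect on censoring is needed. Proposition 2 shows that the estimator had to change. A faster algorithm and a numerical study remain to be developed.

# Appendix

## Consistency properties

Assume the following for each gene $j$.

**A1.** Model (1) holds for every subject, with $\|b_j\|\le B$ and $\|d_j\|\le D$.

**A2.** The values $z_{1j},\dots,z_{nj}$ are i.i.d. and independent of the array $\{(x_i,\xi_{ij},\eta_{ij}):i\le n\}$. For some $f_0>0$, every interval $I\subset[-1,1]$ has $\Pr(z_{1j}\in I)\ge f_0|I|$.

**A3.** The analyzed data differ from the ideal data of A1–A2 in at most $m$ records. Which records are altered, and how, may depend on all the data and on $j$.

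Let $y_{ij}(s)$ and $\delta_{ij}(s)$ be the time and status that (1) gives to subject $i$ at gene value $s$. Put $\psi_+(y)=e^{-y}1\{y\ge0\}$. For $\tau\ge0$ define
$$A_j(\tau)=\frac1n\sum_{i:\ \|w_i\|\le M,\ |w_i^\top(b_j-d_j)|\ge\tau}w_iw_i^\top\int_{-1}^1K(s)\,\delta_{ij}(s)\,\psi_+(y_{ij}(s))\,ds .$$
Let $\rho_j(\tau)$ be its smallest eigenvalue, and write $A_j=A_j(0)$ and $\rho_j=\rho_j(0)$.

**Remark 1.** The array in A2 is arbitrary, so its rows may be dependent and need not have moments. The interval $[-1,1]$ and the origin of log time are normalizations.

The quantity $\rho_j$ only measures whether enough events are seen. Suppose the subjects are i.i.d. and $Z_j$ has density at most $\bar f$. Then
$$\mathbb EA_j\succeq \bar f^{-1}\,\mathbb E\big[1\{|Z_j|\le 1,\|W\|\le M\}\,K(Z_j)\,\delta\,\psi_+(y)\,WW^\top\big].$$
The right side is positive definite unless the E factors of the events that it counts lie in a hyperplane. By (6) below, $\|A_j-\mathbb EA_j\|\le2M^2\sqrt{2L/n}$ with probability at least $1-2e^{-L}$.

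For $L\ge1$, set
$$N=\lceil f_0\sqrt{n/L}\,\rceil,\qquad \varepsilon=\sqrt{L/n}+m/n,\qquad \lambda=34M(R+B+1)\,\varepsilon/f_0 .$$

**Theorem 1.** *Assume A1–A3 and $n\ge(64/f_0)^2L$. With probability at least*
$$1-37p(n+1)^{7(q+1)}e^{-L},$$
*the following holds for all $j$. The true pair $(b_j,d_j)$ lies in $\mathcal C_j$, and every $(b,d)\in\mathcal C_j$ satisfies:*

(a) $\|b-b_j\|\le(4M\lambda+2M^2D)/\rho_j$, *if $\rho_j>0$;*

(b) $\|b-b_j\|\le14\sqrt{MB\lambda/\rho_j}$, *if $\rho_j\ge2M^2/R$;*

(c) $\|b-b_j\|\le192M^2B\lambda/\{\tau\rho_j(\tau)\}$, *for each $\tau>0$ with $\rho_j(\tau)\ge2M^2/R$.*

Part (b) is the central statement, since it needs nothing about how $C$ relates to $T$ beyond (1). Part (c) shows that the same procedure returns to the rate $\varepsilon$ when the gene acts differently enough on the two times.

Let $\mathcal A=\{(j,k):b_{j,k}\ne0\}$ be the set of important effects.

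**Theorem 2.** *On the event of Theorem 1, $\tilde{\mathcal A}\subseteq\mathcal A$, whatever the values of the $\rho_j$. Moreover, $\tilde{\mathcal A}$ contains each $(j,k)$ for which $|b_{j,k}|$ exceeds one of the applicable bounds (a)–(c). In particular, there is $c=c(M,B,R,f_0)$ such that $\tilde{\mathcal A}=\mathcal A$ if, for all $(j,k)\in\mathcal A$,*
$$\rho_j\ge2M^2/R\qquad\text{and}\qquad|b_{j,k}|>c\{\varepsilon+\min(D,\sqrt\varepsilon)\}.\tag{4}$$

Fix $q,M,B,R,f_0$. Suppose that the condition on $\rho_j$ holds and that the nonzero effects are at least $n^{-\kappa}$. A suitable $L$ then gives $\Pr(\tilde{\mathcal A}=\mathcal A)\to1$ in each of these cases:

- $D=0$, $\kappa<1/2$, $\log p=o(n^{1-2\kappa})$ and $m=o(n^{1-\kappa})$;
- any $D\le B$, $\kappa<1/4$, $\log p=o(n^{1-4\kappa})$ and $m=o(n^{1-2\kappa})$.

**Theorem 3.** *Let $q=1$, $M=2$, $B=1$, $f_0=1/2$ and $0<t\le1/6$. Put $r_t=t^2$ if $2t\le D$, and $r_t=t$ otherwise. There are absolute constants $c,\rho_0>0$ and two laws of i.i.d. subjects with the following properties.*

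- *Both satisfy A1–A2 and $\mathbb EA_1\succeq\rho_0I$.*
- *The first has $b_1=(0,0)^\top$ and the second has $b_1=(0,t)^\top$.*
- *Every procedure misclassifies this interaction, under one of the two laws, with probability at least $\frac14\exp(-cnr_t^2)$.*
- *If $m\ge cnr_t$, an adversary can make this probability at least $1/4$.*

An error probability of at most $e^{-L}$, with $3\le L\le n$, therefore forces $r_t\gtrsim\varepsilon$. This gives $t\gtrsim\varepsilon+\min(D,\sqrt\varepsilon)$. Theorem 1 has failure probability at most $e^{-L/2}$ once $L\ge2\log\{37p(n+1)^{7(q+1)}\}$, so the threshold in (4) has the optimal order at that confidence level. For fixed $D>0$, no procedure is uniformly consistent when $\kappa>1/4$. We do not claim that the factor $\log p$ is necessary at a constant error probability.

The next result links our target to that of Chai et al. and permits dependence between G and E.

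**Proposition 1.**

(a) *Assume A1–A2 with i.i.d. subjects, with $X$ not confined to a hyperplane. Let $\xi_j=W^\top\alpha_j+\epsilon_j$, where $\epsilon_j$ is either independent of $X$, or symmetric and unimodal about zero given $X$. Then every maximizer $(\alpha,b)$ of the population criterion of Chai et al.,*
$$\mathbb E\exp\{-(T-W^\top\alpha-Z_jW^\top b)^2/\theta\},$$
*has $b=b_j$.*

(b) *In place of A2, suppose that the $z_{ij}$ are independent with densities $f_{ij}$, given a $\sigma$-field $\mathcal F_j$ that contains the array. Let $f_0\le1/2$. Let $\hat f_{ij}\ge f_0$ be $\mathcal F_j$-measurable estimates on $[-1,1]$, formed from separate data and subject $i$'s covariates, with $\sum_i\int_{-1}^1|\hat f_{ij}-f_{ij}|\le m'$. Keep each $z_{ij}\in[-1,1)$ with probability $f_0/\hat f_{ij}(z_{ij})$, and reset all other values to $2$. Then Theorems 1 and 2 hold with $m+2m'+L$ in place of $m$ and $38$ in place of $37$.*

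In (b), the order of $\varepsilon$ is unchanged when $m'=O(\sqrt{nL})$.

Model (1) also follows from a joint model. Let $T=\sum_lZ_lW^\top b_l^*+\xi$, let $C$ have the same form, and let $Z$ be independent of $(X,\xi,\eta)$. For independent genes, (1) holds with $b_j=b_j^*$. For standardized jointly normal genes with correlation matrix $\Sigma$, it holds with $b_j=\sum_l\Sigma_{jl}b_l^*$. For any gene law, including the other genes in $\mathcal F_j$ in (b) gives $b_j=b_j^*$.

**Proposition 2.** *Let $q=2$. There are two laws of i.i.d. subjects that satisfy A1–A2 with $D=0$ and $\mathbb EA_1\succ0$, and that have*
$$b_1=(\tfrac12,\tfrac14,0)^\top\quad\text{and}\quad b_1=(\tfrac12,0,\tfrac14)^\top,$$
*under which $(y,\delta,\delta X,\delta Z)$ has the same distribution. Hence, for every $n$, any procedure based on a Kaplan–Meier weighted criterion selects the wrong interactions with probability at least $1/2$ under one of them.*

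**Remark 2.** Neither structural assumption can simply be omitted.

- Let $Z_1\in\{0,1\}$, $T=Z_1W^\top b+\epsilon$ with $W^\top b\ge1/4$, and $C=\epsilon+1/8$. Then $\delta=1-Z_1$ and $y=\epsilon+Z_1/8$, which do not involve $b$.
- Let $T=Z_1W^\top b+\epsilon$ with $|Z_1W^\top b|\le1$, where $\epsilon$ is independent of the covariates and has the logistic density $\varphi$. Observe the event with probability $\varphi(T)/\{e\varphi(\epsilon)\}$, and otherwise censor at time zero. The events have subdensity $\varphi/e$, so the law of the data again does not involve $b$.

We now give the proofs.

### Proof of Theorem 1

Fix $j$ and omit it where possible. Write $\mathbb P_n$ for the average over the ideal subjects. Let $\mathcal R$ and $\mathcal J$ be defined as $\hat{\mathcal R}$ and $\hat{\mathcal J}$, with $\hat\mu\{g,\phi\}$ replaced by
$$\mu\{g,\phi\}=\mathbb P_n\int_{-1}^1g(s)\,\phi(y(s),\delta(s),x)\,ds .$$

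**Step 1: uniform deviations.** We show that, outside an event of probability $37(n+1)^{7(q+1)}e^{-L}$,
$$|\hat{\mathcal R}-\mathcal R|\le\lambda\quad\text{and}\quad|\hat{\mathcal J}-\mathcal J|\le\lambda\tag{5}$$
for all candidates and all sets appearing in (2) and (3).

We use Theorem 3.5 of Pinelis (1994). If a Hilbert space martingale starts at zero and has $n$ increments of norm at most $a$, its final value $V$ satisfies
$$\Pr(\|V\|>a\sqrt{2nL})\le2e^{-L}.\tag{6}$$

Let $n_\ell$ be the ideal count in $I_\ell$, and put $\nu=f_0\sqrt{n/L}\ge64$. We have $N\le2\nu$ and $f_0\le1/2$. By Chernoff's bound, all $n_\ell$ are at least $f_0n/(2N)$, except with probability
$$2Ne^{-f_0n/(8N)}\le4\nu e^{-\nu L/8}\le e^{-L}.$$
Work on this event.

Take $g\in\{K,K',K''\}$, so that $|g|\le1$. Take $f\in\{h/(R+1),\psi,\psi'\}$, so that $|f|\le1$ and $f$ has total variation at most $4$. Let
$$\phi=M^{-1}w\,1_S\,\delta f(y),$$
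or the same with $1-\delta$ in place of $\delta$. Write $\phi_i(s)=\phi(y_i(s),\delta_i(s),x_i)$. The status changes at most once, and $y_i(s)$ is linear on each side of the change. So $\|\phi_i\|\le1$, and $\phi_i$ has total variation at most $5$.

Condition on the array and on the ordered gene values $s_1,\dots,s_n$. Then $z_i=s_{\pi(i)}$ for a uniform random permutation $\pi$. On the ideal data,
$$\hat\mu\{g,\phi\}=\sum_ia(s_{\pi(i)})\,\phi_i(s_{\pi(i)}),$$
where $a(s)=n_\ell^{-1}\int_{I_\ell}g$ on $I_\ell$ and $a=0$ outside the cells. Thus $|a|\le2/(f_0n)$. There are three sources of error.

*Bias.* The conditional mean is $n^{-1}\sum_i\sum_\ell\bar\phi_{i\ell}\int_{I_\ell}g$, where $\bar\phi_{i\ell}$ is an average of values of $\phi_i$ on $I_\ell$. The oscillations of $\phi_i$ on the cells sum to at most $5$. So the mean is within $5/N$ of $\mu\{g,\phi\}$.

*Fluctuation.* A transposition of $\pi$ changes the sum by at most $8/(f_0n)$. As in Maurey (1979), the martingale that reveals $\pi(1),\pi(2),\dots$ therefore has increments bounded by this number. By (6), the fluctuation is at most $8\sqrt{2L/n}/f_0$, except with probability $2e^{-L}$.

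*Contamination.* If $m_\ell$ records are removed from or added to cell $\ell$, its average changes by at most $2m_\ell/n_\ell$. Since $\sum_\ell m_\ell\le2m$, the total change is at most $8m/(f_0n)$.

Together these give $\|\hat\mu\{g,\phi\}-\mu\{g,\phi\}\|\le17\varepsilon/f_0$.

The sets in (2) and (3) involve at most seven half-spaces. By Sauer's lemma they have at most $(n+1)^{7(q+1)}$ traces on the ideal $x_i$. For each trace there are $18$ pairs $(g,\phi)$, so a union bound gives the stated probability. The first coordinate of $w$ is $1$. Hence each difference in (5) is at most $\{2M(R+1)+2MB\}\cdot17\varepsilon/f_0=\lambda$, which proves (5).

The rest of the proof is deterministic.

**Step 2: identities for one subject.** For a candidate $(b,d)$, put
$$u=w^\top(b-b_j),\quad v=w^\top(d-d_j),\quad\Delta=w^\top(b_j-d_j),\quad\tilde\Delta=w^\top(b-d)=\Delta+u-v .$$
These are affine functions of $x$. Let
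$$P(g,f)=\int_{-1}^1 g(s)f(y(s))\,\delta(s)\,ds,$$
and define $Q(g,f)$ in the same way with $1-\delta(s)$. Set
$$r(g,f)=(P+Q)(g',f)+w^\top b\,P(g,f')+w^\top d\,Q(g,f'),$$
$$\tilde J=P(K',\psi)+w^\top b\,P(K,\psi').$$
Then $\mathcal R(g,f,S)=\mathbb P_n[1_S\,r(g,f)]$ and $\mathcal J(S)=\mathbb P_n[1_S\tilde J]$.

For the three pairs in (2), the function $g(s)f(y(s))$ is Lipschitz and vanishes at $s=\pm1$. At the true parameter, $r(g,f)$ is the integral of its derivative, and so equals zero. For a general candidate it follows that
$$r(g,f)=uP(g,f')+vQ(g,f').\tag{7}$$

Let $J$ be the value of $\tilde J$ at $b=b_j$. It is the integral of the derivative of $K(s)\psi(y(s))$ over $\{s:\delta(s)=1\}$. This set is a left half-line if $\Delta>0$ and a right half-line if $\Delta<0$. Since $K\psi\ge0$ and $K(\pm1)=0$,
$$\Delta J\ge0.\tag{8}$$
By (5), (7) and (8), the true pair belongs to $\mathcal C_j$.

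Put $H=-P(K,\psi')$ and $H^*=P(K,\psi_+)$. Since $\psi\ge\psi_+$ and $-\psi'\ge\psi_+-1/R$,
$$P(K,\psi)\ge H^*,\qquad H\ge H^*-1/R.\tag{9}$$
The definition of $J$, and the vanishing of $r(K,\psi)$ at the truth, give
$$P(K',\psi)+w^\top d_j\,P(K,\psi')=J+\Delta H,\qquad Q(K',\psi)+w^\top d_j\,Q(K,\psi')=-J.$$
Also $\tilde J=J-uH$. Combining these with (7) yields the key identity
$$\Gamma:=r(K',h)+(w^\top d_j)\,r(K,\psi)=(u-v)J+u\Delta H=(u-v)\tilde J+u\tilde\Delta H.\tag{10}$$

**Step 3: weighted constraints and part (a).** Now let $(b,d)\in\mathcal C_j$ and $\bar u=\|b-b_j\|$. From here on, $\mathbb P_n$ includes only the terms with $\|w\|\le M$.

Suppose that a weight $a(x)\ge0$ is a mixture of indicators of sets in $\mathcal S$, with total mass $G$. By (2), (3) and (5),
$$|\mathbb P_n[a\,r(g,f)]|\le2\lambda G,\tag{11}$$
$$\mathbb P_n[a\,\sigma\tilde J]\ge-2\lambda G\quad\text{if all these sets lie in }\{\sigma\tilde\Delta>0\}.\tag{12}$$
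The positive and negative parts of $u$ are such mixtures, each of mass $M\bar u$, because $u^+=\int_0^{M\bar u}1\{u>t\}\,dt$.

By (7) and (9), $u\,r(K,h)\ge u^2H^*-|uv|$. Also $|v|\le2MD$. Averaging gives
$$\rho_j\bar u^2\le\mathbb P_n[u^2H^*]\le4M\lambda\bar u+2M^2D\bar u,$$
which is (a).

**Step 4: parts (b) and (c).** For (b), let $\Omega$ be the whole space and put $G=2$. For (c), let $\Omega$ be either $\{\Delta\ge\tau\}$ or $\{\Delta\le-\tau\}$, and put $G=M\bar u/\tau$. In (c), $\rho_j(\tau)>0$ forces $\tau\le2MB$. So in both cases $\bar u\le2BG$.

For each $\sigma=\pm1$, split $\Omega\cap\{\sigma u>0\}$ into three regions.

*Region 1: $\sigma v\ge0$.* Here (7) and (9) give $u^2H^*\le u\,r(K,h)$. By (11), this region contributes at most $2\lambda M\bar u\le4MB\lambda G$ to $\mathbb P_n[u^2H^*]$.

In the other two regions $\sigma v<0$, and hence
$$\sigma\tilde\Delta-\sigma\Delta=|u-v|\ge|u|.$$
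Put $\Lambda=\max(\sigma\tilde\Delta,-\sigma\Delta)$. Then $\Lambda\ge|u|/2$. Also $\Lambda\ge|\Delta|$: this is immediate if $\sigma\Delta\le0$, and otherwise $\sigma\tilde\Delta>\sigma\Delta=|\Delta|$. The weight $a=|u|/\Lambda$ is therefore at most $G$.

*Region 2: $\sigma v<0$ and $\sigma(\Delta+\tilde\Delta)\le0$.* Here $\Lambda=-\sigma\Delta>0$. By (8), $(u-v)J\le0$. The first form of (10) gives $|u|\Lambda H\le-\Gamma$, so
$$u^2H\le-a\Gamma.$$

*Region 3: $\sigma v<0$ and $\sigma(\Delta+\tilde\Delta)>0$.* Here $\Lambda=\sigma\tilde\Delta>0$. The second form of (10) gives
$$u^2H=a\Gamma-a|u-v|\,\sigma\tilde J.$$

Each of Regions 2 and 3 is cut out by at most four half-spaces. On each, $|u|$, $|u-v|$ and $\Lambda$ are affine, and
$$a=\int_0^G1\{|u|>t\Lambda\}\,dt.$$
So $a$, restricted to the region, is a mixture of mass $G$ that uses five half-spaces. With one more half-space, $a(w^\top d_j)^\pm$ are mixtures of mass $MBG$, and $a|u-v|$ is a mixture of mass $4MBG$.

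By (11), each of these regions has $|\mathbb P_n[a\Gamma]|\le2\lambda G(1+2MB)\le6MB\lambda G$. By (12), the last term in Region 3 contributes at most $8MB\lambda G$.

Add the three regions for both signs and use (9). Since $2(4+6+6+8)=48$,
$$\mathbb P_n[1_\Omega u^2H^*]\le R^{-1}\mathbb P_n[1_\Omega u^2]+48MB\lambda G.\tag{13}$$

For (b), the left side is at least $\rho_j\bar u^2$. The first term on the right is at most $M^2\bar u^2/R\le\rho_j\bar u^2/2$. Hence $\bar u^2\le192MB\lambda/\rho_j$, which gives (b).

For (c), add (13) over the two disjoint choices of $\Omega$. The same argument gives $\rho_j(\tau)\bar u^2/2\le96M^2B\lambda\bar u/\tau$, which is (c).

A union bound over $j$ completes the proof. □

### Proof of Theorem 2

If $b_{j,k}=0$, the true pair is a point of $\mathcal C_j$ with $k$th coordinate zero, so $(j,k)$ is not selected. If $|b_{j,k}|$ exceeds one of the bounds in Theorem 1, then $|b_k|$ is bounded away from zero on $\mathcal C_j$, so $(j,k)$ is selected. Under (4), the smaller of (a) and (b) is at most a constant multiple of $\min(\varepsilon+D,\sqrt\varepsilon)\le\varepsilon+\min(D,\sqrt\varepsilon)$. □

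### Proof of Theorem 3

Let $X$ be uniform on $\{-1,1\}$, and let the genes be independent of $X$ and of each other, each uniform on $[-1,1]$. Only $Z_1$ has an effect. Write $s=XZ_1$.

Let $\varphi$ be the logistic density. It satisfies $|\varphi'|\le\varphi$, $|\varphi''|\le\varphi$ and $\varphi(y+a)\le e^{|a|}\varphi(y)$. The two laws correspond to $u=0$ and $u=t$, with $b_1=(0,u)^\top$.

Suppose first that $2t\le D$. Put $v=-(t+u)$ and $d_1=(0,v)^\top$, so that $T=us+\xi$ and $C=vs+\eta$. Define
$$\nu=t\varphi-u\varphi'/2,\qquad a=\varphi/2-\nu .$$
Then $0\le\nu\le\varphi/4$, $a\ge\varphi/4$ and $\int\nu=t$. Independently of the covariates, draw $(\xi,\eta)$ from three components:

1. $(y_0,\,y_0+1)$, where $y_0$ has subdensity $a$;
2. $(y_0+1,\,y_0)$, where $y_0$ has subdensity $a$;
3. $(y_0-ur,\,y_0-vr)$, where $(y_0,r)$ has subdensity $\nu(y_0)$ on $\mathbb R\times[-1,1]$.

The total mass is $2(1/2-t)+2t=1$. Since $0<u-v\le1/2$, the first component always gives an event and the second never does. The third gives an event exactly when $s\le r$. The first component ensures $\mathbb EA_1\succeq\rho_0I$.

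Given the covariates, the subdensities of $y$ for events and for censored subjects are
$$p_1(y)=a(y-us)+\int_s^1\nu\{y-u(s-r)\}\,dr,$$
$$p_0(y)=a(y-vs)+\int_{-1}^s\nu\{y-v(s-r)\}\,dr.$$
Both are at least $\varphi(y)/(4e)$. Taylor expansion gives, uniformly in $y$ and $s$,
$$p_1=\tfrac12\varphi-s(\nu+\tfrac12u\varphi')+O(t^2\varphi)=\tfrac12\varphi-st\varphi+O(t^2\varphi),$$
$$p_0=\tfrac12\varphi+s(\nu-\tfrac12v\varphi')+O(t^2\varphi)=\tfrac12\varphi+st(\varphi+\tfrac12\varphi')+O(t^2\varphi).$$
The leading terms do not involve $u$. The two laws of one record thus have $\chi^2$ divergence $O(t^4)$.

If instead $2t>D$, take $T=us+\epsilon$ and $C=\epsilon+1$, with $\epsilon\sim\varphi$ independent of the covariates. There is no censoring, $\mathbb EA_1\succeq\rho_0I$, and the $\chi^2$ divergence is $O(t^2)$.

In both cases one record has Kullback–Leibler divergence $\mathrm{KL}=O(r_t^2)$ and total variation distance $\mathrm{TV}=O(r_t)$. The larger error probability of any test is at least $\frac14e^{-n\mathrm{KL}}$ (Tsybakov, 2009, Theorem 2.2). This proves the first bound.

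For the second, couple the two samples record by record so that the expected number of disagreements is $n\mathrm{TV}$. If $m\ge2n\mathrm{TV}$, Markov's inequality shows that there are at most $m$ disagreements with probability at least $1/2$. On that event the adversary replaces the second sample by the first. The two error probabilities then sum to at least $1/2$. □

### Proof of Proposition 1

(a) Let $G_x(t)=\mathbb E[\exp\{-(\epsilon_j-t)^2/\theta\}\mid X=x]$. The criterion equals
$$\mathbb E\,G_X\{W^\top(\alpha-\alpha_j)+Z_jW^\top(b-b_j)\}.$$
Each $G_x$ is positive and real analytic and vanishes at infinity, so it has finitely many maximizers. One number $t_0$ maximizes every $G_x$. In the first case this is because $G_x$ does not depend on $x$. In the second case $t_0=0$, because a convolution of symmetric unimodal laws is symmetric unimodal.

Taking $b=b_j$ and shifting the intercept by $t_0$ attains $\mathbb E\max_tG_X(t)$. At any maximizer, the argument of $G_X$ therefore lies almost surely in a finite set determined by $X$. The variable $Z_j$ is independent of $X$ and has infinite support. Hence $W^\top(b-b_j)=0$ almost surely, and $b=b_j$.

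(b) Let $P_0$ have density $f_0$ on $[-1,1)$ and its remaining mass at $2$. Given $\mathcal F_j$, the modified $z_{ij}$ has density $f_0f_{ij}/\hat f_{ij}$ on $[-1,1)$. Its law is thus within $\int_{-1}^1|f_{ij}-\hat f_{ij}|$ of $P_0$ in total variation.

Given $\mathcal F_j$, couple each modified value optimally, and independently over $i$, with $z_i^*\sim P_0$. The $z_i^*$ satisfy A2. By Chernoff's bound there are at most $2m'+L$ disagreements, except with probability $\exp\{(e-1)m'-2m'-L\}\le e^{-L}$.

Generate ideal outcomes from the $z_i^*$ by (1). The outcomes of subjects with gene value $2$ are never used. The disagreements can therefore be counted as altered records in A3, and the proof of Theorem 1 applies to each gene. □

### Proof of Proposition 2

Let $X$ be uniform on $\{-1,1\}^2$, $Z_1$ uniform on $[-1,1]$ and $\epsilon\sim\varphi$, all independent. The other genes are independent uniform noise. For $k=1$ or $2$, put $u=\frac12+\frac14X_k$ and $T=uZ_1+\epsilon$.

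Given $(X,\epsilon)$, and independently of the genes, draw $V\in\{-2\}\cup[-1,1]$ with
$$\Pr(V\ge s\mid X,\epsilon)=e^{-2-s}\varphi(\epsilon+us)/\varphi(\epsilon),\qquad-1\le s\le1 .$$
This is legitimate because $|\varphi'|\le\varphi$ makes the right side decreasing in $s$ and less than one. Let $C=\epsilon+uV$. Then A1–A2 hold with $D=0$, and $\delta=1\{Z_1\le V\}$.

Given $X$ and $Z_1=z$, the events have subdensity $e^{-2-z}\varphi(y)$. This shows that $\mathbb EA_1\succ0$ for $M\ge\sqrt3$, and that the law on $\{\delta=1\}$ does not depend on $k$. On $\{\delta=0\}$ only $y$ is retained, and its law does not depend on $k$ by the symmetry between $X_1$ and $X_2$.

Kaplan–Meier weights are functions of the $(y_i,\delta_i)$ and vanish for censored subjects. A procedure based on them has the same distribution for $k=1$ and $k=2$, whereas the true sets of interactions differ. □
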